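# Testing Semi-Instruments: The Logarithmic Cost of a Rough Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive causal model, the direct effect of a candidate instrument on the outcome shows in the observed distribution unless it is an affine function of the candidate's effect on the treatment (Chu, Scheines and Spirtes 2001). We ask how many observations are needed to see it. There are $d$ independent bounded candidates. The null hypothesis is that all are instruments and the treatment effect has Lipschitz constant at most $L$, with fixed bounds on the other functions and on the $L^2$ norms of the first-stage densities. The alternative is a smooth model with a monotone first stage, a normal-plus-logistic component in its noise, and a non-affine direct effect of size $\rho$. We prove that, for small $\rho$ and for $L$ above a fixed power of $1/\rho$, the necessary and sufficient sample size has order
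$$\rho^{-2}+\rho^{-1-1/d}\log L .$$
Hence, under differentiability alone, no test has power above its level against these alternatives. Yet once the other bounds are in place, a bound on the slope that is exponential in the sample size makes a powerful test possible.

## 1 INTRODUCTION

To predict the result of an intervention on $X$ when $X$ and $Y$ are confounded, we usually need an instrument, and we would like the data to warn us if we have chosen a bad one. Consider candidates $Z=(Z_1,\dots,Z_d)$ and the additive model

$$X=f(Z)+U,\qquad f(Z)=\textstyle\sum_j f_j(Z_j), \tag{1}$$
$$Y=s(X)+g(Z)+\epsilon_Y,\qquad g(Z)=\textstyle\sum_j g_j(Z_j), \tag{2}$$
$$E[\epsilon_Y\mid U]=h(U). \tag{3}$$

Here $Z_1,\dots,Z_d$ and the pair $(U,\epsilon_Y)$ are mutually independent, and $EU=0$. Only $(Z,X,Y)$ is observed. The candidates are instruments if $g=0$.

If $g=af+b$, replacing $s(X)$ by $s(X)+aX$ and $\epsilon_Y$ by $\epsilon_Y-aU+b$ gives an instrument model with the same distribution. Chu et al. (2001) call such candidates *semi-instruments* with common linear coefficient $a$. Assuming differentiability, they argue that other direct effects can be detected. They propose a semi-instrument test for $d=1$ and a double instruments test for $d=2$. They could not make the first work in simulations. They implemented the second only for linear $s$, and left the general case to better regression methods.

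We show that differentiability is too little for any method, and we measure what has to be added. With rough densities, valid instruments can imitate a direct effect through a rapidly oscillating $s$. The imitation survives until the sample is large enough to locate the frequencies of oscillation. Because the terms of (1) are independent, only a few frequencies can matter, and the cost of searching for them is logarithmic.

## 2 PRIOR WORK

Pearl (1995) conjectured, and Gunsilius (2021) proved, that an unrestricted instrument model with a continuous treatment has no testable implications. Positive results use additional structure. In the control function approach of Newey et al. (1999), the exclusion restriction has been tested by Chu et al. (2001) and D'Haultfœuille et al. (2024). Guo et al. (2024, 2026) give independence conditions for one and for several candidates under a completeness assumption, and the former paper proves asymptotic level and consistency. To our knowledge, none of this work determines how the sample size depends on the regularity of $s$. Unlike Gunsilius's result, our lower bound concerns alternatives that *can* be refuted in the population.

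Impossibility results of this second kind are known for completeness (Canay et al. 2013) and conditional independence (Shah and Peters 2020). For conditional independence, the sample size grows polynomially with the number of values of the conditioning variable (Canonne et al. 2018). Here the dependence on the resolution $L$ is logarithmic.

The closest rates are those of Bradic et al. (2019), who estimate linear functionals under approximate sparsity in a dictionary of size $p$. For sparsity index $\xi\le1/2$ they prove the lower bound $(n^{-1}\log p)^{2\xi/(2\xi+1)}$, and our logarithmic term has this form with $\xi=d/2$. We assume no sparsity; it is forced by (1). Their Gaussian constructions do not supply instrument models, which must satisfy exact independence constraints.

We borrow several ideas. Correlated perturbations of a density and a regression function appear in Robins et al. (2009). The summability of the Fourier coefficients of a convolution is familiar from Roth (1953). Lemma 1 is a standard property of the wrapped Cauchy family (see McCullagh 1996). We also use the $\chi^2$ method for mixtures, Lindeberg's replacement scheme, and minimum distance testing.

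## 3 APPROACH

Throughout, $d$ is fixed and $Z_1,\dots,Z_d,X$ take values in $[0,1]$. For $B,L\ge1$, let $\mathcal N(B,L)$ be the set of distributions generated by (1)–(3) with $g=0$ and with the following properties:

1. Each $f_j$ is $B$-Lipschitz. The function $h$ and its first $d+3$ derivatives are bounded by $B$ on $\mathbb R$, and $E[\epsilon_Y^2\mid U]\le B$.
2. Each $f_j(Z_j)$, and $U$, has a density whose square has integral at most $B$. Also $\int_0^1s^2\le B$.
3. The function $s$ is $L$-Lipschitz.

We hold $B$ fixed and let $L$ grow. The alternatives will be much better behaved. Call a model *regular* if:

1. The functions $f_j,g_j,s,h$ are smooth, $f_j'>0$, $|g_j|\le1$, and $g$ is not an affine function of $f$.
2. Each $Z_j$ has a smooth positive density on $[0,1]$, and $X\in[1/4,3/4]$. The density of $U$ is smooth on $\mathbb R$, positive on an open interval and zero elsewhere.
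3. We have $\epsilon_Y=\epsilon_0+\sigma(G_1+G_2)$ for some $\sigma>0$. Here $G_1$ is standard normal, $G_2$ is standard logistic, and they are independent of each other and of the rest.
4. The pair $(U,\epsilon_0)$ has a $C^1$ density $q(u,e)$ with $\iint|\partial_uq|<\infty$, and $E[\epsilon_0^2\mid U]$ is bounded.

Replacing $g$ by $\rho g$ gives a *regular family* $(P_\rho)_{0\le\rho\le1}$. Confounding is allowed, and $\sigma$ may be arbitrarily small. The case $d=2$ includes two semi-instruments with different linear coefficients.

### 3.1 THE LOWER BOUND

**Theorem 1** *Fix a regular family. There is $\rho_0>0$ such that, for each $\beta\in(0,1)$, there are positive constants $B_0,c,C$ with the following property. If $0<\rho\le\rho_0$, $L\ge\rho^{-C}$ and*
$$n\le c\,\big(\rho^{-2}+\rho^{-1-1/d}\log L\big),$$
*then every test $\psi$ based on $n$ independent observations satisfies*
$$E_{P_\rho}\psi\le\sup_{Q\in\mathcal N(B_0,L)}E_Q\psi+\beta .$$
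*The supremum may be restricted to models in which $f_j,s,h$ and the densities of $Z_j$ and $U$ are infinitely differentiable.*

All proofs are collected in the appendix.

Let $L\to\infty$ and then $\beta\to0$. It follows that a test with level $\alpha$ over all smooth instrument models has power at most $\alpha$ against $P_\rho$, for every $n$. This applies to any implementation of the two general algorithms of Chu et al., even one that is told the alternative in advance.

### 3.2 A MATCHING TEST

For $k\in\mathbb Z^{d+1}$, put $e_k(z,x)=e^{i\pi k\cdot(z,x)}$ and $\nu(k)=\sqrt{\log(e+|k|_1)}$. Define
$$\|P-Q\|_*=\max_{p\in\{0,1\}}\ \sup_k\ \frac{\big|E_P[Y^pe_k(Z,X)]-E_Q[Y^pe_k(Z,X)]\big|}{\nu(k)} .$$
The *Fourier testing algorithm* at level $\alpha$ is:

1. Form the empirical distribution $\hat P_n$.
2. Find $\inf_{Q\in\mathcal N(B,L)}\|\hat P_n-Q\|_*$.
3. Reject if this exceeds $C_dB/(\alpha\sqrt n)$, where $C_d$ is a constant, supplied by Lemma 3, that depends only on $d$.

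The algorithm uses no knowledge of the alternative.

**Theorem 2** *The Fourier testing algorithm has level $\alpha$ over $\mathcal N(B,L)$ for every $n$. For each regular family, $B$ and $\alpha$, there is $C$ such that, for all $\rho\in(0,1]$ and $L\ge1$, its power against $P_\rho$ is at least $1-\alpha$ whenever*
$$n\ge C\big(\rho^{-2}+\rho^{-1-1/d}\log(eL/\rho)\big).$$

For fixed $B\ge B_0$, the two theorems match up to constants throughout the range of Theorem 1. In that range, one candidate requires order $\rho^{-2}\log L$ observations, and two require order $\rho^{-2}+\rho^{-3/2}\log L$. So with two candidates, effects of order $n^{-1/2}$ remain detectable until $\log L$ exceeds order $n^{1/4}$.

The logarithmic upper bound does not depend on regularity of the alternative.

**Theorem 3** *Let $P$ satisfy (1)–(3), with $g$ bounded, $\int_0^1s^2<\infty$ and $EY^2<\infty$. Suppose each $f_j(Z_j)$, and $U$, has a square integrable density that is positive almost everywhere on an interval and zero elsewhere.[^1] Suppose $g(Z)$ is not almost surely an affine function of $f(Z)$. Then there is $C=C(P,B,\alpha)$ such that, for all $L\ge1$, the algorithm has power at least $1-\alpha$ against $P$ whenever $n\ge C\log(eL)$.*

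[^1]: Some support condition is needed here, and also in Theorem 1 of Chu et al. If $f(Z)$ lies in two intervals whose gap exceeds the range of $U$, then $X$ reveals which one. A direct effect equal to 0 on one interval and 1 on the other can then be absorbed into $s$.

## 4 CONSTRUCTION

This section describes the instrument models behind Theorem 1.

### 4.1 ONE HIDDEN FREQUENCY

For $|a|<1$, let
$$\Pi_a(\varphi)=\sum_{m\in\mathbb Z}a^{|m|}e^{im\varphi}=\frac{1-a^2}{1-2a\cos\varphi+a^2},\qquad S(\varphi)=-\log|\tan(\varphi/2)| .$$
The function $\Pi_a$ is a density with respect to the uniform distribution on the circle. Let $H$ have the distribution of $S$ at a uniform angle. It has density $\operatorname{sech}(y)/\pi$, variance $\pi^2/4$, and characteristic function $\operatorname{sech}(\pi y/2)$.

**Lemma 1** *If independent angles have densities $\Pi_{a_0},\dots,\Pi_{a_d}$, then $S$ of their sum is distributed as $H+2\operatorname{artanh}(a_0\cdots a_d)$.*

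Take $d=1$ and a large frequency $\omega$. Multiply the density of $Z$ by $\Pi_{a_1(z)}(\omega f(z))$ and that of $U$ by $\Pi_{a_0}(\omega u)$, and add $S(\omega X)$ to $s(X)$. The candidate remains a valid instrument. To an observer who cannot resolve the oscillations, the densities look unchanged and $S(\omega X)$ looks like noise. By Lemma 1, this noise has a fixed shape and a location $2\operatorname{artanh}(a_0a_1(Z))$. That is exactly how an additive direct effect looks.

### 4.2 MANY HIDDEN FREQUENCIES

For the sharp dependence on $\rho$, we spread the effect over about $K$ frequencies. The following calculation is only a guide to the proof. The $L^2$ bound allows each density to oscillate with amplitude $K^{-1/2}$ at each frequency. A tiny perturbation of $f$ hides the separate oscillations. Only their product, of size $t=K^{-(d+1)/2}$, remains visible, in the distribution of $X$.

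We give $s$ the same amplitude $t$. The imitated effect then has size $Kt^2=K^{-d}$. Finding a frequency of amplitude $t$ among $N$ possibilities takes about $t^{-2}\log N$ observations. With $\rho\approx K^{-d}$ and $N$ a power of $L$, this is $\rho^{-1-1/d}\log L$.

## 5 DISCUSSION AND FUTURE WORK

### 5.1 THREE ASSUMPTIONS

First, the null hypothesis allows oscillating densities and leaves $f$ unknown. The lower bound uses both freedoms, so it does not apply to an investigator who can bound the derivatives of the densities.

Second, the lower bound needs an independent noise component in $Y$, behind which the oscillations of $s$ can hide. The normal-plus-logistic law lets one fixed family serve for all small $\rho$. The upper bounds do not use it.

Third, the shape of the direct effect is fixed, and the constants depend on it. We make no claim of uniform power over an infinite dimensional class of direct effects.

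### 5.2 FUTURE WORK

The Fourier testing algorithm settles the statistical question, but we have no efficient way to carry out its second step. We also leave open the exact sample size when $f$ is known, and when $d=1$ and $L$ is below the power of $1/\rho$ required by Theorem 1.

## Appendix

Below, $c$ and $C$ are positive constants that never depend on $n$, $\rho$ or $L$. Condition 2 on $\mathcal N(B,L)$ and the Cauchy–Schwarz inequality show that, under the null hypothesis, $X$ has density at most $B$. Hence $EY^2\le4B^2$.

**Proof of Lemma 1.**

Multiplying Fourier coefficients shows that the sum has density $\Pi_a$, with $a=\prod a_j$. Under this density, the substitution $y=\tan(\varphi/2)$ gives the Cauchy law with scale $(1-a)/(1+a)$. Take logarithms. ∎

**Lemma 2** *Given $\sigma$, there are $v,C_1>0$ such that, if $m\eta^2\le v$, then $\sigma(G_1+G_2)$ is distributed as $\xi+\eta\sum_{l\le m}H_l$. Here all terms are independent, the $H_l$ are copies of $H$, and $\xi$ has a symmetric positive density $\lambda$ with $|\lambda'|\le C_1\lambda$.*

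*Proof.* Rescale so that $\sigma=1$. Let $\phi$ and $\ell$ be the normal and logistic densities. Let $R$ be $\pi\eta/2$ times a sum of $m$ independent random signs. The real function $\mu(y)=E\phi(y+iR)$ has Fourier transform $e^{-u^2/2}\cosh^m(\pi\eta u/2)$. Also
$$|\phi(y+iR)-\phi(y)|\le\phi(y)\big(e^{R^2/2}-1+|Ry|\big).$$
Since $R$ is sub-Gaussian with variance proxy at most $\pi^2v/4$, we have $\int|\mu-\phi|e^{|y|}\,dy\to0$ as $v\to0$, uniformly in $m$.

Now $|\ell'|\le\ell$, so $e^{-|w|}\le\ell(y-w)/\ell(y)\le e^{|w|}$. For small $v$, the function $\lambda=\mu*\ell$ therefore satisfies $\lambda\ge c\ell$ and $|\lambda'|\le C\ell$. Its Fourier transform is the required one. ∎

**Proof of Theorem 1.**

The distribution $P_0$ lies in $\mathcal N(B_0,L)$ for large $B_0$ and $L$. The density of $\sigma(G_1+G_2)$ has a Lipschitz logarithm, so $\chi^2(P_\rho,P_0)\le C\rho^2$. This proves the claim for $n\le c\rho^{-2}$. It remains to treat $n\le c\rho^{-1-1/d}\log L$.

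*Step 1: parameters.* Fix $\kappa\in(0,1]$ with $d\kappa^2\le v$ and $C_1\kappa\le1/8$. Put
$$\rho_0=\kappa2^{-d},\quad K=\lfloor(\rho_0/\rho)^{1/d}\rfloor,\quad r=\tfrac12K^{-1/2},\quad t=K^{-(d+1)/2},\quad\eta=\kappa t,$$
$$N=L^{1/3},\qquad\tau=N^{-1/2},\qquad M=\lceil N^{1/4}\rceil .$$
Call a quantity *negligible* if it is at most $C(nK)^Ce^{Cnt^2}N^{-c}$. We have $t^{-2}\asymp\rho^{-1-1/d}$ and $K\le1/\rho$. So any fixed negligible bound is below $\beta/3$ once the theorem's constant $c$ is small enough and its exponent $C$ is large enough. Distances between distributions are in total variation.

By Lemma 2, under $P_\rho$ we may write
$$Y=s(X)+\epsilon_0+\xi+\sum_{l=1}^{dK}Y_l,\qquad Y_l=\eta H_l+\rho g_{j(l)}(Z_{j(l)})/K,$$
where each index $j$ occurs $K$ times among the $j(l)$.

*Step 2: a latent perturbation of the first stage.* Let $b\ge0$ be smooth, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}b(\cdot-l)=1$. With independent $\zeta_{jl}$ uniform on $[0,1]$, put
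$$w_j(z)=\sum_l\zeta_{jl}\,b(Mz-l).$$
Then $w_j(z)\in[0,1]$ has density at most 2, and $|w_j'|\le CM$. Values at points pairwise more than $2/M$ apart are independent.

For now, give each observation its own latent variables $W_j$, drawn independently, given $Z$, from the laws of $w_j(z)$ at $z=Z_j$. Let $\mu_0$ be the law of $(Z,W,U,\epsilon_0)$. Set
$$V_0=U,\qquad V_j=f_j(Z_j)+\tau W_j,\qquad X=\sum_{j=0}^dV_j .$$
Since $\iint|\partial_uq|<\infty$, this changes the law of one observation by at most $C\tau$.

We will remove the $Y_l$ one at a time. At each stage, $(Z,W,U,\epsilon_0)$ has law $D\mu_0$, where
$$D=D_0(U)\prod_{j\ge1}D_j(Z_j,W_j)$$
and each factor has mean one under $\mu_0$. The outcome is a current function $s(X)$, plus $\epsilon_0+\xi$, plus the remaining $Y_l$. Define the *size* of the stage by
$$J=\int D^2\,d\mu_0+\int_0^1s^2 .$$
Initially $D=1$. The $V_j$ have bounded densities under $\mu_0$, so under $D\mu_0$ their densities have squared $L^2$ norm at most $CJ$. In particular, the density of $X$ is at most $CJ$.

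*Step 3: one replacement.* To remove $Y_l$, let $j^*=j(l)$ and set
$$a_{j^*}=r^{-d}\tanh\frac{\rho g_{j^*}(Z_{j^*})}{2\eta K},\qquad a_j=r\quad(0\le j\le d,\ j\ne j^*).$$
The choice of $K$ gives $|a_{j^*}|\le r$ and $\rho/K\le\eta$. The product $a=\prod a_j$ satisfies $|a|\le t/4$ and $2\eta\operatorname{artanh}a=\rho g_{j^*}/K$.

Draw $\theta=(\omega,\varphi_0,\dots,\varphi_d)$, with $\omega$ uniform on $[1,N+1]$ and independent uniform angles $\varphi_j$. Write $\varphi=\sum\varphi_j$, and let
$$A_\theta=\prod_{j=0}^d\Pi_{a_j}(\omega V_j+\varphi_j),\qquad c_\theta=\int A_\theta D\,d\mu_0 .$$
The next stage replaces $D$ by $DA_\theta/c_\theta$, replaces $s(x)$ by $s(x)+\eta S(\omega x+\varphi)$, and deletes $Y_l$. The product form of $D$ is preserved.

Both $A_\theta$ and $c_\theta$ are $1+O(r)$, are at least $3^{-d-1}$, and have mean one over the angles. Thus $(A_\theta/c_\theta)^2=1+2(A_\theta-c_\theta)+O(r^2)$ has mean $1+O(1/K)$. Also $S$ has mean zero and $\eta^2\le1/K$. Consequently
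$$E_\theta J_{\rm new}\le(1+C/K)J. \tag{4}$$

*Step 4: one replacement is undetectable.* Fix $B_1$ and suppose $J\le B_1$. Constants in this step may depend on $B_1$. We show that the old $n$-sample law is within a negligible distance of the $\theta$-mixture of the new ones.

Reveal $O=(Z,X,\epsilon_0,Y')$, where $Y'=\xi+Y_l$ in the old model and $Y'=\xi+\eta S(\omega X+\varphi)$ in the new one. The actual observation is the same randomized function of $O$ in both models. Expectations not marked with $\theta$ or $\omega$ refer to the old model. Let $p(y\mid z)$ be the old conditional density of $Y'$. The likelihood ratio of $O$ is
$$c_\theta^{-1}\,E[A_\theta\mid Z,X,\epsilon_0]\ \frac{\lambda(Y'-\eta S(\omega X+\varphi))}{p(Y'\mid Z)} .$$

(a) Expand $A_\theta$ in its Fourier series, indexed by $m\in\mathbb Z^{d+1}$. The terms with $m_0=\dots=m_d$ sum to $\Pi_a(\omega X+\varphi)$. Let $\mathcal E_\theta$ be the conditional expectation of the other terms given $(Z,X,\epsilon_0)$. For each such term, $m'=(m_j-m_0)_{j\ge1}$ is nonzero, and $m\cdot V$ equals $\tau m'\cdot W$ plus a function of $(Z,X)$.

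Let $W'$ be a conditionally independent copy of $W$ given $(Z,X,\epsilon_0)$. We use orthogonality in the angles and the bound
$$|E_\omega e^{i\omega y}|\le\min\{1,2/(N|y|)\}. \tag{5}$$
They give
$$E_\theta E|\mathcal E_\theta|^2\le\sum_{m:\,m'\ne0}4^{-|m|_1}\,E\min\Big\{1,\frac{2}{N\tau|m'\cdot(W-W')|}\Big\}.$$

Under $\mu_0$, the density of $(Z,W,X,\epsilon_0)$ is at most $C\sup_uq(u,e)$, which is integrable in $e$. So for any measurable $\Lambda(Z,X,\epsilon_0)$, the event $|m'\cdot W-\Lambda|\le y$ has $\mu_0$-probability at most $Cy$. By Cauchy–Schwarz, it has probability at most $C\sqrt y$ under $D\mu_0$. This applies with $\Lambda=m'\cdot W'$, since $W'$ can be generated from $(Z,X,\epsilon_0)$ and independent randomness. Taking $y=N^{-1/4}$ gives
$$E_\theta E|\mathcal E_\theta|^2\le CN^{-1/8}.$$

The quotient $\lambda/p$ has conditional mean one. So, at an average cost of $CnN^{-1/16}$, we may replace the likelihood ratio by $F_\theta/EF_\theta$, where
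$$F_\theta=F_O(\omega X+\varphi),\qquad F_O(u)=\Pi_a(u)\,\frac{\lambda(Y'-\eta S(u))}{p(Y'\mid Z)} .$$
Note that $EF_\theta\ge1/3$.

(b) By Lemma 1, $F_O$ has mean exactly one on the circle, for every $O$. Since $\log\lambda$ is $C_1$-Lipschitz and $C_1|Y_l|\le t(|H_l|+1)/8$, Jensen's inequality gives $|\log(p(y\mid z)/\lambda(y))|\le Ct$. Therefore $|\log F_O|\le t(C+|S|/8)$, and
$$|F_O-1|\le Ct\,e^{|S|/8}.$$
The function $e^{|S|/4}$ is integrable on the circle, $X$ has bounded density, and $\omega\ge1$. Hence $u_\theta=F_\theta-1$ satisfies $Eu_\theta^2\le Ct^2$ for every $\theta$.

For independent $O,O'$, let $k(O,O')=E_\theta[u_\theta(O)u_\theta(O')]$. Expanding in Fourier series gives
$$k(O,O')=\sum_{m\ne0}\hat F_O(m)\overline{\hat F_{O'}(m)}\,E_\omega e^{i\omega m(X-X')} .$$
By (5) and Parseval's identity, $|k|\le C\min\{1,2/(N|X-X'|)\}$. So $Ek^2\le C/N$. For independent $\theta,\theta'$, Fubini's theorem now gives
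$$E_{\theta,\theta'}(Eu_\theta u_{\theta'})^2=Ek^2\le C/N,\qquad E_\theta(Eu_\theta)^2=Ek\le CN^{-1/2}.$$

Put $R_{\theta\theta'}=\operatorname{Cov}(F_\theta,F_{\theta'})/(EF_\theta\,EF_{\theta'})$. We have shown that $|R_{\theta\theta'}|\le Ct^2$ and $E_{\theta,\theta'}|R_{\theta\theta'}|\le CN^{-1/2}$. The $\chi^2$ divergence of the mixture from the old $n$-sample law is
$$E_{\theta,\theta'}(1+R_{\theta\theta'})^n-1\le CnN^{-1/2}e^{Cnt^2},$$
which is negligible.

*Step 5: all replacements.* Carry out the $dK$ replacements with independent $\theta$'s, stopping early if the size exceeds $B_1$. By (4), the expected size at the end is bounded by a constant independent of $B_1$. Choose $B_1$ so that, with probability at least $1-\beta/3$, all replacements are completed and $J\le B_1$. Call such an end state *good*. By Step 4, the mixture of the $n$-sample laws of all end states is within a negligible distance of $P_\rho^n$.

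In a good state, $Y=s(X)+\epsilon_0+\xi$. Replace every occurrence of $S$ in $s$ by
$$\tilde S(u)=\tfrac12\log\frac{\cos^2(u/2)+N^{-2}}{\sin^2(u/2)+N^{-2}} .$$
This function is smooth, $|\tilde S'|\le CN$, and $\|S-\tilde S\|_2\le CN^{-1/2}$. Since $K\eta\le1$, the resulting $\tilde s$ has Lipschitz constant at most $CN^2\le L$, and $\|s-\tilde s\|_2\le CN^{-1/2}$. Because $\int|\lambda'|\le C_1$ and $X$ has bounded density, the change in the $n$-sample law is negligible. Call the resulting one-sample law $\mu$.

*Step 6: removing the latent variables.* Draw the functions $w_j$ of Step 2 once for the whole sample. Let $p_j$ be the original density of $Z_j$. Define $Q_w$ by giving $Z_j$ the density $p_j(z)D_j(z,w_j(z))/c_j(w)$, where $c_j(w)$ normalizes it. Keep the law of $(U,\epsilon_0)$ from $\mu$, and set
$$X=\sum_j(f_j+\tau w_j)(Z_j)+U,\qquad Y=\tilde s(X)+\epsilon_0+\xi .$$
In $Q_w$ the candidates are independent valid instruments.

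We have $E_wc_j=1$ and $E_w\int D_j(z,w_j(z))^2p_j\,dz\le B_1$. The finite range of dependence of $w_j$ gives $\operatorname{Var}c_j\le C/M$. So the event
$$\mathcal W=\{|c_j-1|\le M^{-1/4}\text{ for all }j\}$$
fails with probability at most $CM^{-1/2}$.

Let $\mathcal G$ be the event that, for each $j$, the $n$ values of $Z_j$ are pairwise more than $2/M$ apart. The $L^2$ bound gives $E_w[1_{\mathcal W}Q_w^n(\mathcal G^c)]\le Cn^2/M$. On $\mathcal G$, the values of the $w_j$ at the sample points are independent. Hence, as measures restricted to $\mathcal G$,
$$E_w\Big[\prod_jc_j(w)^n\,Q_w^n\Big]=\mu^n .$$
Insert $1_{\mathcal W}$ on the left, still restricting to $\mathcal G$. The resulting measure is dominated by $\mu^n$. It is also within a negligible distance of the probability measure $E_wQ_w^n$. So $\mu^n$ and $E_wQ_w^n$ are within a negligible distance of each other.

Finally, $|\tau w_j'|\le C\tau M$ is small, so the new first-stage functions have derivatives between $c$ and $C$, and $X\in[0,1]$. The conditional law of $\epsilon_0$ given $U$ has never changed. Centering $U$ only shifts $f_1$ and the argument of $h$. By Markov's inequality, for a large constant $B_0$, we have $Q_w\in\mathcal N(B_0,L)$ with probability at least $1-\beta/3$. The functions and densities named in the theorem are all smooth in $Q_w$.

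The two exceptional events cost at most $2\beta/3$, and the negligible terms cost at most $\beta/3$. ∎

The upper bounds use two more lemmas. For a distribution $R$, a random variable $A$ and $k\in\mathbb Z$, write $r_A^R(k)=E_R[Ae^{i\pi kX}]$. Put $\gamma=2/(d+1)\le1$.

**Lemma 3** *If $E_PY^2<\infty$, then $E\|\hat P_n-P\|_*\le C\sqrt{(1+E_PY^2)/n}$, where $C$ depends only on $d$.*

*Proof.* Symmetrize with random signs and condition on the data. Put $\Sigma^2=n^{-2}\sum_l(1+Y_l^2)$, summing over the observations. By Hoeffding's inequality, the signed average at frequency $k$ exceeds $y\nu(k)\Sigma$ in modulus with probability at most $4(e+|k|_1)^{-y^2/4}$. Sum over $k$ and $p$, and integrate over large $y$. ∎

**Lemma 4** *Suppose $R$ satisfies (1) and the density bounds in condition 2 of $\mathcal N(B,L)$. For every smooth $A(z,x)$, we have $\sum_k|r_A^R(k)|^\gamma\le C(A,B)$.*

*Proof.* For $A=e_l$, independence factors $r_A^R(k)$ into $d+1$ sequences. Each lists Fourier coefficients of a function dominated by the density of $f_j(Z_j)$ or of $U$. These densities live on intervals of length at most 1, so each sequence has squared $\ell^2$ norm at most $2B$. Hölder's inequality gives the bound $2B$.

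A smooth $A$ is a series in the $e_l$ with rapidly decreasing coefficients. Apply $|x+y|^\gamma\le|x|^\gamma+|y|^\gamma$. ∎

We also use the Fejér kernel
$$\Phi_N(y)=\tfrac12\sum_{|k|<N}(1-|k|/N)e^{i\pi ky}.$$
It is a probability density on $[-1,1]$, and $\int_{-1}^1|y|\Phi_N\le CN^{-1/2}$.

**Proof of Theorem 2.**

The level follows from Lemma 3 and Markov's inequality. For the power, the same lemma shows that it suffices to prove the following. For $P=P_\rho$ and every $Q\in\mathcal N(B,L)$,
$$\delta:=\|P-Q\|_*\ge c\min\Big\{\rho,\ \frac{\rho^{(d+1)/(2d)}}{\sqrt{\log(eL/\rho)}}\Big\}. \tag{6}$$
Subscripts $P,Q$ indicate the model to which a function belongs. Constants are uniform in $Q$.

*Step 1: transferring moments.* For $A(z,x)$, let $\|A\|$ be the infimum of $\sum|c_k|\nu(k)$ over expansions $A=\sum c_ke_k$ on the unit cube. Since $\nu(k+l)\le\nu(k)\nu(l)$, this norm is submultiplicative. Writing $\nu(k)=\sqrt{\log(e+|k|)}$ for integers too, we get
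$$|r^Q_{Y^pA}(k)-r^P_{Y^pA}(k)|\le\delta\|A\|\nu(k),\qquad p=0,1. \tag{7}$$

Smooth functions have finite norm. A function of one coordinate has norm at most $C$ times the sum of its supremum and its Lipschitz constant. To see this, extend it evenly and use Parseval's identity and Cauchy–Schwarz.

In particular, $\|e^{iu(x-f_Q(z))}\|\le C(1+|u|)^{d+1}$. After a smooth cutoff outside the relevant range, $h_Q$ has Fourier transform at most $C(1+|u|)^{-d-3}$. Hence $\bar h(z,x)=h_Q(x-f_Q(z))$ has norm at most $C$. So (7) also holds, up to a constant, with $Y$ replaced by $\tilde Y=Y-\bar h(Z,X)$.

*Step 2: a contrast.* Under $P$, the vector $(f_1(Z_1),\dots,f_d(Z_d),U)$ has a smooth positive density $p(v,u)$ on an open box. Write $g=\sum\bar g_j(v_j)$. Since $g$ is not affine in $f$, either some $\bar g_j''$ is not identically zero, or two of the slopes $\bar g_j',\bar g_l'$ differ. Take, respectively,
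$$\mathcal D=\partial_{v_j}(\partial_{v_j}-\partial_u)\qquad\text{or}\qquad\mathcal D=\partial_{v_j}-\partial_{v_l}.$$
This operator annihilates functions of $x=\sum v_j+u$ and functions of $u$, but not $g$.

Choose a smooth $b$, compactly supported in the box, with $\int b\,\mathcal Dg=1$. Let $T=(\mathcal D^*b)/p$, regarded as a smooth function of $(z,x)$. Integration by parts gives
$$E_P[T\mid X]=0,\qquad E_P[T\mid U]=0,\qquad E_P[Tg]=1 .$$

We claim that
$$E_P[\tilde YT]=\rho+O(\delta). \tag{8}$$
Put $\bar f=f_P-f_Q$. For any $A(z)$, we have $E_P[\bar fA]=E_P[(X-f_Q(Z))A]$, and the latter expectation vanishes under $Q$. Hence $|E_P[\bar fA]|\le C\delta\|A\|$. Taking $A=\bar f$ gives $E_P\bar f^2\le C\delta$.

Now $E_P[\tilde YT]=\rho-E_P[h_Q(U+\bar f(Z))T]$. Expand $h_Q$ around $U$. The constant term contributes zero. The linear term is $E_P[\bar fA]$ with
$$A(z)=E_P[h_Q'(U)\,T(z,f_P(z)+U)],$$
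which has uniformly bounded derivatives of each order. The remainder is at most $CE_P\bar f^2$. This proves (8).

*Step 3: cancelling $s$.* Let $m$ be the smooth density of $X$ under $P$. Choose a smooth $\chi(x)$ with $\chi m=1$ on the projection of the support of $T$ to the $x$-axis. For two independent observations from a distribution $R$, the second marked by primes, define
$$\Psi(R)=E_R\big[(\tilde Y-\tilde Y')\,T(Z,X)\,\chi(X')\,\Phi_N(X-X')\big].$$

Under $Q$, $E[\tilde Y\mid Z,X]=s_Q(X)$. Hence $|\Psi(Q)|\le CLN^{-1/2}$.

Under $P$, the term containing $\tilde Y'$ vanishes because $E_P[T\mid X]=0$. The other term is $E_P[\tilde YT\,(\Phi_N*(\chi m))(X)]$. So (8) gives
$$\Psi(P)=\rho+O(\delta+N^{-1/2}).$$

*Step 4: comparing the two values.* With $\langle a,a'\rangle=\frac12\sum_{|k|<N}(1-|k|/N)a(k)\overline{a'(k)}$, we have
$$\Psi(R)=\langle r^R_{\tilde YT},r^R_\chi\rangle-\langle r^R_T,r^R_{\tilde Y\chi}\rangle .$$
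Write $r_A^Q=r_A^P+\Delta_A$ and expand.

For each of the four choices of $A$, the sequence $r_A^P$ lists Fourier coefficients of $x\mapsto E_P[A\mid X=x]\,m(x)$. This function is an integral over $z$ of uniformly Lipschitz functions of $x$, and it vanishes outside $[1/4,3/4]$. Thus $\sum_k|r_A^P(k)|\nu(k)\le C$. By (7), the terms linear in $\Delta$ are $O(\delta)$.

Each quadratic term has $\Delta_T$ or $\Delta_\chi$ as a factor, and these are bounded in $\ell^\gamma$ by Lemma 4. For $|k|<N$, both factors are at most $C\delta\nu(N)$. So the quadratic terms are at most $C(\delta\nu(N))^{2-\gamma}$.

Altogether,
$$\rho\le C\big(\delta+(\delta\nu(N))^{2d/(d+1)}+LN^{-1/2}\big).$$
Taking $N=\lceil(2CL/\rho)^2\rceil$ proves (6). ∎

**Proof of Theorem 3.**

By Lemma 3, it suffices to show that $\|P-Q\|_*\ge c/\sqrt{\log(eL)}$ for all $L\ge1$ and $Q\in\mathcal N(B,L)$. Suppose not. Then there are $Q_m\in\mathcal N(B,L_m)$ and integers $N_m$ with
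$$L_mN_m^{-1/2}\to0,\qquad\|P-Q_m\|_*\,\nu(N_m)\to0 .$$
In particular, the laws of $(Z,X)$ converge weakly.

Let $f^m,h^m,s^m$ be the functions of $Q_m$, and extend $s^m$ evenly with period 2. Along a subsequence, $f^m\to f^*$ uniformly, $h^m\to h^*$ locally uniformly, and $s^m\to s^*$ weakly in $L^2$. Passing to the limit in $E_{Q_m}[X-f^m(Z)\mid Z]=0$, tested against continuous functions, shows that $f^*(Z)=f_P(Z)$ almost surely under $P$.

Fix $A=e_l$. By Lemma 4 and (7), the differences $r_A^{Q_m}-r_A^P$ are bounded in $\ell^\gamma$ and tend to zero uniformly on $|k|<N_m$. Therefore
$$(1-|k|/N_m)_+\,r_A^{Q_m}(k)\longrightarrow r_A^P(k)\qquad\text{in }\ell^2 .$$
Also $\|s^m-\Phi_{N_m}*s^m\|_\infty\to0$. Parseval's identity now gives $E_{Q_m}[s^m(X)A]\to E_P[s^*(X)A]$.

It follows that $E_P[YA]=E_P[(s^*(X)+h^*(U))A]$ for every $l$. With $V=f_P(Z)$, this means
$$g(Z)=(s^*-s_P)(V+U)+(h^*-h_P)(U)\qquad P\text{-almost surely}.$$

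Since $Z$ and $U$ are independent, fixing a typical value of $U$ shows that $g(Z)=\bar g(V)$ for a bounded function $\bar g$. By the support assumption, the identity then holds almost everywhere on an open rectangle in $(v,u)$ that carries all the probability. Its first two terms are locally integrable, so the third is as well. Applying $\partial_v(\partial_v-\partial_u)$ in the sense of distributions gives $\bar g''=0$. So $g(Z)$ is affine in $f(Z)$, contrary to assumption. ∎
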